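\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{A pointwise proof of robust identifiability for differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential equation learned from data is meaningful only if no competing
equation has the same solution. Hauger, Scholl and Kutyniok gave singular value
thresholds for testing this on noisy data. Their proof rests on Weyl's
perturbation theorem and on rank criteria obtained from the inverse function
theorem and the Jacobian criterion for algebraic independence. We prove the
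thresholds without these tools. One limit, applied to the lowest-order Taylor
term of a relation among the features, treats analytic and algebraic equations
together, and the triangle inequality treats the noise. The features need to be
differentiable only at the point being tested, and the solution need not be
algebraic. Two examples show that a misprinted square must be removed from the
original statement and that an implicit convention on algebraic functions is
needed.
\end{abstract}

\section{Introduction}

Methods that recover a partial differential equation (PDE) in symbolic form can
fail because the observed function solves several equations at once
\citep{rudy}. \citet{scholl} related this ambiguity to the rank of the features
entering the equation and to the rank of their Jacobian. \citet{hauger} turned
the rank conditions into thresholds that tolerate noise. Their main result,
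Theorem~3, covers algebraic and analytic PDEs, and their Theorem~2 is its linear
counterpart. The printed proofs are brief because they quote the rank criteria,
which is where the work lies. The later study of \citet{shumaylov} reaches the
analytic criterion as \citet{scholl} do, through an open set in the image of the
features, and we know of no other proof of the thresholds. Here we prove both
theorems from the definitions, with the same constants and weaker regularity
assumptions. The idea is borrowed from the classical theory of tangent cones
\citep{whitney}: the lowest-order term of an analytic function vanishes on all
directions tangent to its zero set. Taylor expansions of an annihilating
polynomial also appear in the work of \citet{pandey} on algebraic independence.
Our contribution is to show that this one observation replaces both nonlinear
rank criteria.

\section{Background}

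We first fix the setting. Let $U\subset\R^d$ be open and non-empty, with points
$z=(t,x)$, and let $u:U\to\R$ be differentiable. The \emph{features}
$G=(g_1,\dots,g_n):U\to\R^n$ are chosen among $u$, its existing partial
derivatives, and the coordinates. Following \citet{scholl}, a function $f$ is
\emph{algebraic} if $p(y,f(y))=0$ on its domain for some irreducible real
polynomial $p(y,s)$.

\begin{definition}[Uniqueness, after \citealp{scholl}]\label{def:unique}
Suppose that $F:\R^n\to\R$ satisfies
\begin{equation}\label{eq:pde}
  \partial_t u=F\circ G\quad\text{on }U.
\end{equation}
The PDE is linear, analytic or algebraic according to the type of $F$. It is
\emph{not unique} if Equation~\ref{eq:pde} holds for two functions
$F_1\neq F_2$ of this type whose difference is also of this type. Otherwise it
is \emph{unique}.
\end{definition}

The condition on the difference is automatic for linear and analytic functions.
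For algebraic functions it expresses the closure under subtraction assumed in
\citet[Proposition~1]{scholl}, on which the criteria used by \citet{hauger}
depend. Example~\ref{ex:branch} shows that the theorem is false if the condition
is simply omitted.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius
norm. The extreme singular values of $A\in\R^{m\times n}$ and, for $A\neq0$,
their ratio are
\[
  \sigma_1(A)=\max_{|w|=1}|Aw|,\qquad
  \sigma_n(A)=\min_{|w|=1}|Aw|,\qquad
  \rho(A)=\frac{\sigma_n(A)}{\sigma_1(A)}.
\]
All matrices have one column per feature. In particular,
$J_G(z)\in\R^{d\times n}$ has the columns $\nabla g_i(z)$.

Throughout, $\epsilon$ bounds the Frobenius norm of the error, as it does in
Corollary~1 of \citet{hauger}. Their Theorems~2 and~3 print the hypothesis with
the \emph{square} of this norm. For $\epsilon=0$ and $\epsilon\geq1$ the printed
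hypothesis implies ours. For every other $\epsilon$ the printed statements are
false, by Example~\ref{ex:square}.

\section{Methods}

Subsection~\ref{sec:sv} deals with the noise. Subsections~\ref{sec:linear}
and~\ref{sec:nonlinear} then prove the two theorems. The perturbed matrices are
arbitrary, so they may come from finite differences or from any other scheme.

\subsection{Singular Values}\label{sec:sv}

Only the two extreme singular values matter, and for these the familiar
perturbation bound is just the triangle inequality.

\begin{lemma}\label{lem:noise}
If $\|A-\tilde A\|_F\leq\epsilon<\sigma_1(A)$, then $\tilde A\neq0$ and
\[
  \frac{\sigma_n(A)-\epsilon}{\sigma_1(A)+\epsilon}
  \leq\rho(\tilde A)\leq
  \frac{\sigma_n(A)+\epsilon}{\sigma_1(A)-\epsilon}.
\]
\end{lemma}
\begin{proof}
For $|w|=1$ we have
$\bigl||Aw|-|\tilde Aw|\bigr|\leq|(A-\tilde A)w|\leq\epsilon$. Hence the maxima
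of $|Aw|$ and $|\tilde Aw|$ differ by at most $\epsilon$, and so do the minima.
Taking the quotient gives the claim.
\end{proof}

\subsection{Linear PDEs}\label{sec:linear}

Given data points $z_1,\dots,z_m\in U$, let $\mathbf G\in\R^{m\times n}$ have
the entries $g_j(z_i)$.

\begin{theorem}[{\citealp[Theorem~2]{hauger}}]\label{thm:linear}
Assume $C_1^{low}\leq\sigma_1(\mathbf G)\leq C_1^{up}$ and
$\|\mathbf G-\tilde{\mathbf G}\|_F\leq\epsilon$.
\begin{itemize}
\item[(a)] If the linear PDE is not unique and $C_1^{low}>\epsilon$, then
  $\rho(\tilde{\mathbf G})\leq\epsilon/(C_1^{low}-\epsilon)$.
\item[(b)] If $\sigma_n(\mathbf G)\geq C_n>\epsilon$, then
  $\rho(\tilde{\mathbf G})\geq(C_n-\epsilon)/(C_1^{up}+\epsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
In (a), write $(F_1-F_2)(y)=w^\top y$ with $w\neq0$. Then $\mathbf Gw=0$, so
$\sigma_n(\mathbf G)=0$ and the upper bound of Lemma~\ref{lem:noise} gives the
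claim. Part (b) follows from the lower bound.
\end{proof}

\subsection{Algebraic and analytic PDEs}\label{sec:nonlinear}

We state the main theorem at a single point, so its constants may vary from one
data point to the next.

\begin{theorem}[{\citealp[Theorem~3]{hauger}}, pointwise form]\label{thm:main}
Let $G$ be differentiable at $z\in U$ and put $J=J_G(z)$. Assume
$C_1^{low}\leq\sigma_1(J)\leq C_1^{up}$ and $\|J-\tilde J\|_F\leq\epsilon$.
\begin{itemize}
\item[(a)] If the analytic or algebraic PDE is not unique and
$C_1^{low}>\epsilon$, then
\begin{equation}\label{eq:upper}
  \rho(\tilde J)\leq\frac{\epsilon}{C_1^{low}-\epsilon}.
\end{equation}
\item[(b)] If $\sigma_n(J)\geq C_n>\epsilon$, then
\begin{equation}\label{eq:lower}
  \rho(\tilde J)\geq\frac{C_n-\epsilon}{C_1^{up}+\epsilon}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:noise} gives (b), and it gives (a) once we know that
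$\sigma_n(J)=0$.

We first find an analytic $H\neq0$ on $\R^n$ with $H\circ G=0$. The difference
$D=F_1-F_2\neq0$ satisfies $D\circ G=0$. If $D$ is analytic, take $H=D$. If
$p(y,D(y))=0$ with $p$ irreducible, take the polynomial $H(y)=p(y,0)$. Then
$H\circ G=p(G,D\circ G)=0$. Also $H\neq0$, since otherwise $s$ divides
$p(y,s)$, which forces $p=cs$ with a constant $c\neq0$ and hence $D=0$.

The set on which $H$ and all its derivatives vanish is closed, and it is open by
analyticity. It is not $\R^n$, so it is empty. Thus the Taylor series of $H$ at
$G(z)$ has a first non-zero homogeneous term $P$, say of degree $r$:
\[
  H(G(z)+y)=P(y)+O(|y|^{r+1}).
\]
For any $v\in\R^d$ we have $G(z+hv)=G(z)+h\,(J^\top v+o(1))$ as $h\downarrow0$.
Therefore
\begin{equation}\label{eq:limit}
  0=h^{-r}H\bigl(G(z+hv)\bigr)=P\bigl(J^\top v+o(1)\bigr)+O(h)
  \longrightarrow P(J^\top v).
\end{equation}
So the non-zero polynomial $P$ vanishes on the range of $J^\top$. This range is
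therefore not all of $\R^n$, which means $\sigma_n(J)=0$.
\end{proof}

To recover the original formulation, take for $\tilde J$ the Jacobian computed
from the noisy data. For a non-unique PDE, (a) gives Equation~\ref{eq:upper} at
every data point. For a unique algebraic PDE, the original also assumes
$\sigma_n(J_G)\geq C_n>\epsilon$ and asserts Equation~\ref{eq:lower} at one data
point at least. Part (b) gives it at each data point where that assumption
holds. The substitution $H(y)=p(y,0)$ in the proof is taken from
\citet[Proposition~2]{scholl}.

\section{Examples}

The following exact computations justify our reading of the original statement.
In all of them $d=2$ and $G=(u,\partial_xu)$.

\begin{example}[The square is a misprint]\label{ex:square}
Let $0<\epsilon<1$ and choose $\epsilon<\delta<\sqrt\epsilon$. For $L>1$, the
function $u=\frac L2e^{t+x}$ solves both $\partial_tu=u$ and
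$\partial_tu=\partial_xu$. Let $\tilde G$ be the features of
$\tilde u=u+\frac\delta2(t-x-tx+\frac12x^2)$. At the origin,
\[
  J_G=\frac L2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
  J_{\tilde G}=J_G+\frac\delta2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
The squared error is $\delta^2<\epsilon$, and we may take $C_1^{low}=L$. Yet
$\rho(J_{\tilde G})=\delta/L$ exceeds $\epsilon/(L-\epsilon)$ for large $L$. The
linear statement fails for the same $u$: write
$\mathbf G=\sigma_1(\mathbf G)\,a\,(1,1)/\sqrt2$ with a unit column vector $a$,
and add $\delta\,b\,(1,-1)/\sqrt2$ with a unit vector $b\perp a$. If only the
squared error is known to be at most $\epsilon$, our theorems apply with
$\sqrt\epsilon$ in place of $\epsilon$.
\end{example}

\begin{example}[Switching branches must be excluded]\label{ex:branch}
On $U=\{t+x^2<-1\}$ consider the algebraic function $u=\phi(t+x^2)$, where
$\phi(\tau)=(\tau^2-1)^{-1/2}$. Since $\phi>0$ and
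$\phi'=\phi^2\sqrt{1+\phi^2}$ for $\tau<-1$, Equation~\ref{eq:pde} holds for
both
\[
  F_1(y)=y_1^2\sqrt{1+y_1^2}\qquad\text{and}\qquad
  F_2(y)=y_1|y_1|\sqrt{1+y_1^2}.
\]
Both are roots of the irreducible polynomial $s^2-y_1^4(1+y_1^2)$. However,
$\det J_G=2(\phi')^2>0$, so Equation~\ref{eq:upper} fails for $\tilde J=J$ and
small $\epsilon$. This pair therefore cannot be counted as non-uniqueness.

Such a failure occurs only for two roots of the same polynomial. Suppose that
$F_1,F_2$ satisfy Equation~\ref{eq:pde} and have non-proportional irreducible
polynomials $p_1,p_2$. By Gauss's lemma these are coprime in $\R(y)[s]$, so
$a_1p_1+a_2p_2=H(y)\neq0$ for some polynomials $a_1,a_2,H$. Substituting
$(y,s)=(G,\partial_tu)$ gives $H\circ G=0$. The proof of
Theorem~\ref{thm:main}(a) then applies with no condition on $F_1-F_2$.
\end{example}

\begin{example}[The bound on $\sigma_n$ must hold at a data point]
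\label{ex:data}
The function $u=t+x^3$ solves $\partial_tu=1$ and has $\det J_G=6x$. The PDE is
unique, by Theorem~\ref{thm:main}(a) with $\epsilon=0$ at a point with $x\neq0$.
If all data points lie on the line $x=0$, then $\rho(J_G)=0$ at each of them.
Uniqueness alone thus gives no lower bound on prescribed data.
\end{example}

\section{Discussion}

The earlier proof has separate branches for the two nonlinear classes. For
analytic PDEs, \citet{scholl} select a non-zero minor of $J_G$, restrict $G$ to
a slice, apply the inverse function theorem, and use that analytic zero sets are
null sets \citep{mityagin}. The identity theorem can replace the last step, but
the inverse function theorem remains, and with it the assumption $G\in C^1$. For
algebraic PDEs, they show that derivatives of algebraic functions are algebraic
and quote the Jacobian criterion from \citet{ehrenborg}. \citet{hauger} then
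apply the perturbation theorem of \citet{weyl}. In our proof,
Equation~\ref{eq:limit} takes the place of both branches. It also differs from
the textbook device of differentiating a relation of minimal degree
\citep[Section~3.10]{humphreys}. That device yields a null vector of $J_G$ only
where $(\nabla H)\circ G\neq0$, and needs a further argument at the other
points. The term $P$ is non-zero at every point.

The proof of \citet{hauger} also cites the converse rank criterion, by which
uniqueness implies full rank somewhere in $U$. As we have seen, the theorem does
not need it, and by Example~\ref{ex:data} it cannot replace the hypothesis on
$\sigma_n$. It does show that $\sigma_n(J_G)>0$ at generic data points. For
completeness we include this fact with the classical argument, adapted from
\citet[Section~3.10]{humphreys}, for which we claim no novelty.

\begin{proposition}
Let $u$ be algebraic and $G$ differentiable on $U$. If the algebraic PDE is
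unique, then $\sigma_n(J_G)>0$ outside the zero set of a non-zero polynomial.
\end{proposition}
\begin{proof}
Identify functions on $U$ that agree outside such a zero set, and let $p(z,s)$
be an irreducible polynomial for $u$. It has positive degree in $s$, so by
Gauss's lemma $K=\R(z)[u]\cong\R(z)[s]/(p)$ is a field, of transcendence degree
$d$ over $\R$. Since
$\partial_ju=-(\partial_jp)(z,u)/(\partial_sp)(z,u)$, the field $K$ is closed
under partial derivatives and contains all $g_i$.

If a real polynomial $H\neq0$ satisfied $H(g_1,\dots,g_n)=0$ in $K$, then
$H\circ G=0$ on $U$ by continuity, and the pair $F$, $F+H$ would contradict
uniqueness. So the features extend to a transcendence basis $g_1,\dots,g_d$ of
$K$. For each coordinate $z_j$, choose a non-zero polynomial relation
$Q(g_1,\dots,g_d,z_j)=0$ of least degree in the last variable. This degree is
positive, and by minimality $(\partial_{d+1}Q)(g_1,\dots,g_d,z_j)\neq0$.
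Differentiating the relation thus puts the unit vector $\nabla z_j$ in the
$K$-span of $\nabla g_1,\dots,\nabla g_d$. These $d$ gradients therefore form a
basis of $K^d$. Hence some $n\times n$ minor of $J_G$ is invertible in $K$,
which is the claim.
\end{proof}

\section{Conclusion}

Two competing equations give a relation among the features, and the lowest-order
term of this relation vanishes on the range of their derivative. Together with
the triangle inequality, this proves the thresholds of \citet{hauger}. The
argument is the same for analytic and algebraic PDEs and uses the features only
to first order at the data point in question.

\end{document}
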